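# Divergence of the Cheap mean iteration for four or more positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cheap mean of Bini and Iannazzo is defined as the common limit of $k$ sequences of $n\times n$ positive definite matrices. Its authors asked for a proof that this limit always exists. We show that it need not exist. For every $k\ge4$, every $n\ge3$ and every constant step-length $0<\vartheta\le1/k$, including the original value $1/k$, there are data for which the condition numbers of all the sequences grow exponentially. We also prove that a step-length computed from the current iterates gives convergence for all data, with order at least three. The original iteration with $k=3$ remains undecided.

*Keywords:* Matrix geometric mean; Cheap mean; Karcher mean; Riemannian consensus; global convergence

## 1. Introduction

Covariance matrices, diffusion tensors and elasticity tensors are often averaged by means of a geometric mean. The natural setting is the set $\mathbb P_n$ of real symmetric positive definite $n\times n$ matrices, with the Riemannian distance
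$$\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F .$$
This is a complete symmetric space of nonpositive curvature [2, 7].

Several geometric means of $A_1,\dots,A_k\in\mathbb P_n$ are available. The recursive means of Ando, Li and Mathias [1] and of Bini, Meini and Poloni [5] have a cost which grows at least exponentially with $k$. The Karcher mean, which minimizes $\sum_i\delta^2(X,A_i)$, is usually computed by linearly convergent methods [4, 8].

As an inexpensive alternative, Bini and Iannazzo [3] introduced the iteration
$$A_i^{(\nu+1)}=A_i^{(\nu)}\exp\Big(\vartheta\sum_{j=1}^k\log\big((A_i^{(\nu)})^{-1}A_j^{(\nu)}\big)\Big),\qquad A_i^{(0)}=A_i, \tag{1}$$
with $\vartheta=1/k$. One step costs $O(k^2n^3)$ operations. If the data are close enough to each other, the $k$ sequences converge cubically to a common limit, called the *Cheap mean*.

In [4] the Cheap mean is the recommended initial value for computing the Karcher mean. The authors report that the global convergence of (1) is supported by extensive experiments, and they leave its proof as an open problem. Globally convergent methods for the Karcher mean have since been obtained [6, 12], but we know of no answer for the Cheap mean.

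Iteration (1) is also the Riemannian consensus algorithm of Tron, Afsari and Vidal [11] on the complete graph. That is, it is gradient descent for
$$E=\tfrac12\sum_{i<j}\delta^2(A_i,A_j). \tag{2}$$
In negative curvature, the step-lengths allowed in [11] and in the more recent analysis [10] depend on a bound for the mutual distances. These sufficient conditions do not tell whether $\vartheta=1/k$, or some smaller constant, works for all data.

We prove that for $k\ge4$ and $n\ge3$ no constant $\vartheta\in(0,1/k]$ works for all data. In particular, the Cheap mean is not always defined. In our examples the matrices form two pairs. Every matrix steps towards the others, and yet the two pairs move apart at a linear rate.

We also show how to repair the iteration. Bini and Iannazzo derived a step-length for the Karcher equation from a local analysis [4, formula (9)]. We prove that this formula, evaluated at each current iterate and minimized over the iterates, makes (1) globally convergent and keeps the cubic order. The proof follows the descent approach of [11], with the additional task of controlling the Hessian along the whole step.

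Section 2 states the divergence result and analyzes the modified iteration. Section 3 proves the divergence result. Section 4 deals with the implementation and gives a periodic orbit of $2\times2$ matrices. Section 5 lists the remaining questions.

We end with some notation. We write $\operatorname{cond}$ for the spectral condition number and $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$. We use twice the Poincaré–Miranda theorem [9]: a continuous map from a box of $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $r$, its $r$th component is positive on one of the two faces orthogonal to the $r$th axis and negative on the other.

## 2. Convergence of the Cheap iteration

Our main result is the following.

**Theorem 1.** *Let $k\ge4$, $n\ge3$ and $0<\vartheta\le1/k$. There exist $A_1,\dots,A_k\in\mathbb P_n$, with determinant $1$, and $c>0$ such that the sequences generated by (1) satisfy*
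$$\max_{i,j}\delta\big(A_i^{(\nu)},A_j^{(\nu)}\big)\ge c\nu,\qquad \min_i\operatorname{cond}\big(A_i^{(\nu)}\big)\ge e^{c\nu}$$
*for every $\nu\ge0$. In particular, none of the $k$ sequences converges.*

The proof is given in Section 3. It is based on a limit of (1) for very ill conditioned matrices, in which only the unit triangular factors of the matrices matter. For a pair of $3\times3$ matrices which is far from the remaining data, this limit is governed by a rational function of one variable. That function has a cycle of period two along which the triangular factors of the pair approach each other. This forces the pair away from the remaining data.

Theorem 1 also affects data which do not diverge. Each iterate depends continuously on the data. Hence, for every $m$, there is a nonempty open set of data, contained in a compact set independent of $m$, whose iterates have diameter at least $c\nu/2$ for all $\nu\le m$. No bound on the condition numbers of the data, if it is large enough to include our examples, can guarantee termination in a prescribed number of steps.

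### 2.1. Adapting the step-length

At step $\nu$, let $c_{ij}$ be the condition number of $(A_i^{(\nu)})^{-1/2}A_j^{(\nu)}(A_i^{(\nu)})^{-1/2}$. We replace $\vartheta$ in (1) by
$$\vartheta_\nu=2\Big/\max_i\sum_{j=1}^k\frac{c_{ij}+1}{c_{ij}-1}\log c_{ij}, \tag{3}$$
where a term with $c_{ij}=1$ has the value $2$. Set $h_\nu=1/(k\vartheta_\nu)$, and let $E_\nu$ be the value of (2) at step $\nu$.

**Theorem 2.** *For all $n$, $k$ and $A_1,\dots,A_k\in\mathbb P_n$, iteration (1) with step-length (3) satisfies $1\le h_\nu\le1+\sqrt{E_0}$ and*
$$E_{\nu+1}\le\Big(1-\frac1{kh_\nu^2}-\frac{h_\nu-1}{6h_\nu^2}\Big)E_\nu. \tag{4}$$
*The $k$ sequences converge to a common limit, and their diameter $\delta_\nu$ satisfies $\delta_{\nu+1}=O(\delta_\nu^3)$.*

*Proof.* Define
$$\omega(A,B)=\tfrac12\log\operatorname{cond}(A^{-1/2}BA^{-1/2}),\qquad H(x)=x\coth x .$$
The function $\omega$ is half of Hilbert's projective metric. It satisfies the triangle inequality and $\omega\le\delta/\sqrt2$. For $x\ge0$, the function $H$ is increasing and convex, with $1\le H(x)\le\min\{1+x,\,1+x^2/3\}$.

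If $A(t)$ and $B(t)$ are geodesics, then, in the Riemannian norm,
$$\frac{d^2}{dt^2}\,\frac{\delta^2(A,B)}2\le 2H\Big(\frac{\omega(A,B)}2\Big)\big(\|\dot A\|^2+\|\dot B\|^2\big). \tag{5}$$
To see this, recall that the left side is the index form of the Jacobi field with end values $\dot A,\dot B$ along the geodesic from $A$ to $B$, parametrized on $[0,1]$. In a parallel orthonormal frame the Jacobi equation splits into scalar equations $J''=\xi^2J$. Here $\xi=\frac12|\log(\lambda_r/\lambda_s)|\le\omega(A,B)$, and the $\lambda_r$ are the eigenvalues of $A^{-1}B$ (see [7] for the curvature of symmetric spaces). A component with end values $u,v$ contributes
$$\xi\coth\xi\,(u^2+v^2)-\frac{2\xi}{\sinh\xi}\,uv\le 2H(\xi/2)(u^2+v^2),$$
which gives (5).

We drop the index $\nu$ and put $\omega_{ij}=\omega(A_i,A_j)$. Formula (3) reads $h=\max_i\frac1k\sum_jH(\omega_{ij})$. Let $\bar\omega=\max_i\frac1k\sum_j\omega_{ij}$ and $a=\bar\omega/h$. Jensen's inequality gives $h\ge H(\bar\omega)$, so $a\le\tanh\bar\omega$. Since $\operatorname{artanh}x\ge x+x^3/3$ on $[0,1)$, we get
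$$h\ge1+a^2/3. \tag{6}$$

Let $V_i=\sum_j\log(A_i^{-1/2}A_jA_i^{-1/2})$ and $S=\sum_i\|V_i\|_F^2$. The step follows the geodesics $A_i(t)=A_i^{1/2}\exp(t\vartheta V_i)A_i^{1/2}$, $0\le t\le1$, and along them $\dot E(0)=-\vartheta S$. Moreover,
$$\omega(A_i,A_i(t))\le t\vartheta\sum_j\omega_{ij}\le ta,$$
so that $\omega(A_i(t),A_j(t))\le\omega_{ij}+2ta$. By (5) and the convexity of $H$,
$$\ddot E(t)\le\vartheta^2\sum_i\|V_i\|_F^2\sum_{j\ne i}\big(H(\omega_{ij})+H(2ta)\big)\le\vartheta^2S\Big(kh-1+(k-1)\big(1+\tfrac43t^2a^2\big)\Big).$$
Using (6), we obtain
$$\int_0^1(1-t)\ddot E(t)\,dt\le\vartheta^2S\big(kh-1-k(h-1)/6\big).$$
Since $\vartheta kh=1$, Taylor's formula gives
$$E(1)\le E(0)-\vartheta^2S\big(1+k(h-1)/6\big).$$

Let $G$ be the Karcher mean of the current matrices. The function $\frac12\sum_j\delta^2(\cdot,A_j)$ is $k$-strongly convex along geodesics, hence $\|V_i\|_F\ge k\,\delta(A_i,G)$. By the triangle inequality, $E(0)\le k\sum_i\delta^2(A_i,G)\le S/k$. This proves (4).

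It follows that $h_\nu\le1+\max\omega_{ij}\le1+\sqrt{E_0}$, so $E_\nu$ decreases geometrically. Each step has length at most $\delta_\nu\le\sqrt{2E_\nu}$. Therefore the sequences are Cauchy and have a common limit.

Finally, apply a congruence so that $A_1^{(\nu)}=I$, and write $A_i^{(\nu)}=\exp(Y_i)$ with $\|Y_i\|_F\le\delta_\nu$. We have $\vartheta_\nu=1/k+O(\delta_\nu^2)$. The symmetric Baker–Campbell–Hausdorff formula states that $\log(e^{Y/2}e^Ze^{Y/2})=Y+Z$ up to terms of order three. Applying it twice gives $\log A_i^{(\nu+1)}=\frac1k\sum_jY_j+O(\delta_\nu^3)$ for every $i$. $\square$

The limit in Theorem 2 has the basic properties of a geometric mean. It is continuous, since the convergence is uniform on compact sets of data. It is invariant under permutations and commutes with congruence and inversion, since each step does.

The same $\vartheta_\nu$ is used for all $i$, so $\prod_i\det A_i^{(\nu)}$ is constant. For commuting data $\sum_i\log A_i^{(\nu)}$ is constant as well. Thus the limit has determinant $(\prod_i\det A_i)^{1/k}$, and it equals $(A_1\cdots A_k)^{1/k}$ in the commuting case.

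## 3. Proof of Theorem 1

Equal matrices remain equal under (1), and the block form $A_i\oplus I_{n-3}$ is preserved. We therefore take $n=3$ and four matrices with multiplicities $k_i\ge1$, where $k_1+\dots+k_4=k$. With $w_i=k_i/k$ and $\tau=k\vartheta\in(0,1]$, one step becomes
$$A_i'=\exp(U_i)A_i,\qquad U_i=\tau\sum_{j\ne i}w_j\log(A_jA_i^{-1}),\qquad i=1,\dots,4. \tag{7}$$
This map commutes with congruences and preserves the condition that all the determinants are $1$. In this section a prime denotes the value after one step.

### 3.1. The limit map

Every $3\times3$ unit lower triangular matrix with nonzero entries $(2,1)$ and $(3,2)$ can be written uniquely as
$$[x,y;s]=\begin{bmatrix}1&0&0\\x&1&0\\xy(1+s)/2&y&1\end{bmatrix}.$$
Its inverse is $[-x,-y;-s]$. For $0<\kappa<1$ and $|s|>1$, define
$$\Gamma_\kappa([x,y;s])=\Big[x\,\frac{s-1}{s-\kappa},\ y\,\frac{s+1}{s+\kappa};\ \frac s\kappa\Big].$$

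**Lemma 3.** *Let $0<\kappa,\bar\kappa<1$. There are rational functions $X$ and $f$, without poles for real $|s|>1$, such that for $g=[x,y;s]$ with $|s|>1$,*
$$\Gamma_\kappa(g)^{-1}\,g\,\Gamma_{\bar\kappa}(g^{-1})=[\,xX(s),\ yX(-s);\ f(s)\,]. \tag{8}$$
*The function $f$ is odd, and $0<X(s)X(-s)<1$ for $|s|>1$. There is $\sigma>1$ at which $f(s)+s$ changes sign from positive to negative.*

*Proof.* Put $\alpha=\frac{s-1}{s-\kappa}$ and $\beta=\frac{s+1}{s+\kappa}$, and define $\bar\alpha,\bar\beta$ in the same way with $\bar\kappa$. The left side of (8) is
$$[-x\alpha,-y\beta;-s/\kappa]\ [x,y;s]\ [-x\bar\beta,-y\bar\alpha;-s/\bar\kappa].$$
Its entries $(2,1)$, $(3,2)$ and $(3,1)$ are $xX(s)$, $yX(-s)$ and $xyZ(s)$, where
$$X(s)=1-\alpha-\bar\beta,\qquad X(-s)=1-\beta-\bar\alpha,$$
$$Z(s)=(1-\beta)(1-\bar\beta)+\frac{1-s}2\Big(\frac\beta\kappa+\frac{\bar\beta}{\bar\kappa}-1\Big).$$

For $s>1$ we have $\alpha,\bar\alpha>0$ and $\beta,\bar\beta>1$, so $X(s)$ and $X(-s)$ are negative. Also
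$$\alpha+\beta=2\,\frac{s^2-\kappa}{s^2-\kappa^2}<2,$$
and likewise $\bar\alpha+\bar\beta<2$. Thus $|X(s)|+|X(-s)|<2$, which gives $0<X(s)X(-s)<1$. Hence (8) holds with
$$f(s)=\frac{2Z(s)}{X(s)X(-s)}-1 .$$

The map $[x,y;s]\mapsto[y,x;-s]$ extends to an automorphism of the unit lower triangular group. It commutes with $\Gamma_\kappa$ and $\Gamma_{\bar\kappa}$, so $f$ is odd.

At $s=1$ we have $\alpha=\bar\alpha=0$ and $Z(1)=X(1)X(-1)\ne0$, so $f(1)=1$. As $s\to+\infty$, the ratio $f(s)/s$ tends to $1-1/\kappa-1/\bar\kappa<-1$. The rational function $f(s)+s$ is therefore continuous on $[1,\infty)$, positive at $1$ and eventually negative. This gives $\sigma$. $\square$

### 3.2. One step of the iteration

We group the indices into the pairs $\{1,2\}$ and $\{3,4\}$, and denote by $i^*$ the partner of $i$. Put $\chi_{ij}=1$ if $i$ and $j$ belong to different pairs, and $\chi_{ij}=0$ otherwise.

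On $\mathbb R^4$ we use the norm $\|v\|_w^2=\sum_iw_iv_i^2$. Define a matrix $M$ and a vector $r$ by
$$(Mv)_i=\tau\sum_{j\ne i}w_j(v_i+v_j)-v_i,\qquad r_i=\tau\sum_jw_j\chi_{ij}>0 .$$
The matrix $M+I$ is self-adjoint for this norm, with quadratic form $\tau\sum_{i<j}w_iw_j(v_i+v_j)^2$. For $v\ne0$ this form lies strictly between $0$ and $2\|v\|_w^2$. Hence $\mu:=\|M\|_w<1$.

Let $L=(I-M)^{-1}r$, that is,
$$2L_i=\tau\sum_{j\ne i}w_j(L_i+L_j+\chi_{ij}). \tag{9}$$
With $\bar L=\sum_jw_jL_j$, this reads $L_i=(\tau\bar L+r_i)/(2-\tau+2\tau w_i)$. The denominators exceed $\tau$. Averaging with the weights $w_i$ shows that $\bar L>0$, and so every $L_i$ is positive. By (9),
$$\kappa_i:=\frac{\tau w_{i^*}(L_i+L_{i^*})}{2L_i}\in(0,1).$$
For $i=1,3$, let $X_i,f_i,\sigma_i$ be given by Lemma 3 with $(\kappa,\bar\kappa)=(\kappa_i,\kappa_{i^*})$, and put
$$\gamma_i=-\log\big(X_i(\sigma_i)X_i(-\sigma_i)\big)>0 .$$

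We now introduce coordinates. Each matrix has a unique factorization
$$A_i=u_i\Lambda_iu_i^\top,\qquad \Lambda_i=\operatorname{diag}(e^{P_i},e^{Q_i-P_i},e^{-Q_i}),$$
with $u_i$ unit lower triangular. We consider quadruples for which $u_i^{-1}u_{i^*}=[x_i,y_i;s_i]$. Passing from $i$ to $i^*$ changes the signs of $x_i,y_i,s_i$. Define
$$D_i=-\log|x_iy_i|,\qquad D=D_1+D_3,$$
$$\ell_i=\frac{P_i+Q_i}2-D_i,\qquad N_i=\frac{P_i-Q_i}2,\qquad \bar N=\sum_iw_iN_i .$$
The quadruple is determined by the vectors $\ell,N$ and by $u_i,x_i,y_i,s_i$ for $i=1,3$. These coordinates can be prescribed independently.

Given constants $\eta,K>0$, we call the quadruple *$T$-admissible* if the following conditions hold, where $\mathbf 1=(1,1,1,1)^\top$.

* (A1) $\big||s_i|-\sigma_i\big|\le\eta$, $\ |D_i-\gamma_iT|\le\eta T$ and $\big|\log|x_i/y_i|\big|\le\eta T$, for $i=1,3$.
* (A2) $\|u_1-I\|_F\le\eta$, $\ \|u_3-[1,1;0]\|_F\le\eta$ and $|\bar N|\le\eta T$.
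* (A3) $\|\ell-DL\|_w\le K$ and $\|N-\bar N\mathbf 1\|_w\le K$.

Below, $c$ is a positive constant depending only on $w$ and $\tau$, which may decrease from line to line. We write $\varepsilon=e^{-cT}$.

**Lemma 4.** *There exist $\eta,K>0$ such that one step of (7) has the following properties as $T\to\infty$, uniformly over the $T$-admissible quadruples. For $i=1,3$,*
$$x_i'=x_i\big(X_i(s_i)+o(1)\big),\qquad y_i'=y_i\big(X_i(-s_i)+o(1)\big),\qquad s_i'=f_i(s_i)+o(1), \tag{10}$$
*and $u_i'=u_i+O(\varepsilon)$. Moreover,*
$$\bar N'=\bar N+\sum_{i=1}^4w_i\log\Big|\frac{s_i-\kappa_i}{s_i+\kappa_i}\Big|+o(1), \tag{11}$$
*and the new quadruple satisfies* (A3) *if $T$ is large enough.*

*Proof.* We take $\eta$ small in terms of $w$ and $\tau$, in particular $\eta<\sigma_i-1$. The constant $K$ is arbitrary until the end of the proof. Terms denoted by $O(1)$ have bounds independent of $K$, once $T$ is large enough in terms of $K$.

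By (A1), all the $x_i$ and $y_i$ are $O(\varepsilon)$. For $j\ne i$, put
$$\zeta_{ij}=(u_i^{-1}u_j)_{31},\qquad d_{ij}=Q_i+P_j+2\log|\zeta_{ij}|,$$
$$a_i=\tau\sum_{j\ne i}w_jd_{ij},\qquad b_i=\tau\sum_{j\ne i}w_jd_{ji}.$$
We have $|\zeta_{ii^*}|=e^{-D_i}|1+s_i|/2$. By (A2), $\zeta_{ij}$ is close to $1/2$ when $\chi_{ij}=1$. Hence
$$d_{ij}=\ell_i+\ell_j+\chi_{ij}D+N_j-N_i+O(1). \tag{12}$$
Together with (A3) and (9), this gives
$$d_{ij}=(L_i+L_j+\chi_{ij})D+o(T),\qquad a_i=2L_iD+o(T),\qquad b_i=2L_iD+o(T). \tag{13}$$

*Rescaling.* Fix $i\in\{1,\dots,4\}$, and omit this index from $x,y,s,\kappa,a,b$. Put
$$z=\frac{1+s}2,\qquad \tilde z=\frac{1-s}2,\qquad \Delta=\operatorname{diag}(1,x,xy),$$
and apply the congruence $B_j=\Delta^{-1}u_i^{-1}A_ju_i^{-\top}\Delta^{-1}$. Then
$$B_i=\Delta^{-2}\Lambda_i,\qquad B_{i^*}=[1,1;s]\,\Delta^{-2}\Lambda_{i^*}\,[1,1;s]^\top .$$
For $j=i,i^*$, the logarithms of the ratios of consecutive diagonal entries of $\Delta^{-2}\Lambda_j$ are
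$$\ell_j\pm\big(3N_j+\log|x/y|\big). \tag{14}$$
They differ from $L_jD$ by at most $4\eta T+o(T)$, so they exceed $cT$.

It follows that, for $j=i,i^*$,
$$B_j=e^{\hat P_j}\big(p_jp_j^\top+O(\varepsilon)\big),\qquad B_j^{-1}=e^{\hat Q_j}\big(q_jq_j^\top+O(\varepsilon)\big), \tag{15}$$
where $\hat P_j=P_j$, $\hat Q_j=Q_j-2D_i$, and
$$p_i=e_1,\qquad q_i=e_3,\qquad p_{i^*}=(1,1,z)^\top,\qquad q_{i^*}=(\tilde z,-1,1)^\top .$$

Now let $j$ belong to the other pair. The ratios of consecutive entries of $\Lambda_j$ also exceed $e^{cT}$. Furthermore, $xy\Delta^{-1}=e_3e_3^\top+O(\varepsilon)$ and $\Delta=e_1e_1^\top+O(\varepsilon)$. Since $\zeta_{ij}$ and $\zeta_{ji}$ are bounded away from zero, (15) holds with
$$p_j=e_3,\quad q_j=e_1,\quad \hat P_j=P_j+2D_i+2\log|\zeta_{ij}|,\quad \hat Q_j=Q_j+2\log|\zeta_{ji}| .$$

*The sum of the logarithms.* For $j\ne i$, equation (15) gives
$$B_jB_i^{-1}=e^{d_{ij}}\big(\Pi_j+O(\varepsilon)\big),\qquad B_iB_j^{-1}=e^{d_{ji}}\big(\tilde\Pi_j+O(\varepsilon)\big),$$
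where
$$\Pi_j=\frac{p_je_3^\top}{e_3^\top p_j},\qquad \tilde\Pi_j=\frac{e_1q_j^\top}{q_j^\top e_1}$$
are bounded projectors of rank one. By the perturbation theory of simple eigenvalues, the extreme eigenvalues of $B_jB_i^{-1}$ have logarithms $d_{ij}+O(\varepsilon)$ and $-d_{ji}+O(\varepsilon)$. Their spectral projectors are $\Pi_j+O(\varepsilon)$ and $\tilde\Pi_j+O(\varepsilon)$. Since $\det(B_jB_i^{-1})=1$, we obtain
$$\log(B_jB_i^{-1})=(d_{ji}-d_{ij})I+(2d_{ij}-d_{ji})\Pi_j-(2d_{ji}-d_{ij})\tilde\Pi_j+O(\varepsilon).$$
Here factors $O(T)$ have been absorbed by decreasing $c$. Summing over $j$ gives
$$U:=\tau\sum_{j\ne i}w_j\log(B_jB_i^{-1})=(b-a)I+(2a-b)\,pe_3^\top-(2b-a)\,e_1q^\top+O(\varepsilon). \tag{16}$$

The vector $p$ is a convex combination of the $p_j/(e_3^\top p_j)$, and $q$ is a convex combination of the $q_j/(q_j^\top e_1)$. By (13), the coefficient of the index $i^*$ is $\kappa+o(1)$ in both. Therefore $e_3^\top p=q^\top e_1=1$ and
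$$p=\Big(\frac\kappa z,\frac\kappa z,1\Big)^\top+o(1),\qquad q=\Big(1,-\frac\kappa{\tilde z},\frac\kappa{\tilde z}\Big)^\top+o(1),\qquad q^\top p=\frac{\kappa(1-\kappa)}{z\tilde z}+o(1).$$

Without its error term, (16) is upper triangular with diagonal $(-b,\,b-a,\,a)$. Its entries are $O(T)$, and its eigenvalues are separated by at least $cT$. A right eigenvector for $a$ and a left eigenvector for $-b$ are
$$p-\frac{2b-a}{a+b}(q^\top p)\,e_1=p_++o(1),\qquad q-\frac{2a-b}{a+b}(q^\top p)\,e_3=q_++o(1).$$
Both fractions tend to $1/2$, so
$$p_+=\Big(\frac{\kappa(\kappa-s)}{2z\tilde z},\ \frac\kappa z,\ 1\Big)^\top,\qquad q_+=\Big(1,\ -\frac\kappa{\tilde z},\ \frac{\kappa(\kappa+s)}{2z\tilde z}\Big)^\top .$$

Consequently $U=V\Omega V^{-1}$, where $\Omega$ is diagonal and equals $\operatorname{diag}(-b,b-a,a)+O(\varepsilon)$, and $V$ is within $O(\varepsilon)$ of a bounded unit upper triangular matrix. Moreover, $Ve_3=p_++o(1)$ and $V^{-\top}e_1=q_++o(1)$.

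*The new matrix.* The matrix $UB_i$ is symmetric. Hence $C=V^{-1}B_iV^{-\top}$ commutes with $\Omega$, and so it is diagonal. Equation (15) gives
$$C_{11}=e^{\hat P_i}(1+o(1)),\qquad (C^{-1})_{33}=e^{\hat Q_i}(1+o(1)).$$
Since $\det V\to1$, each diagonal entry of $C$ is asymptotic to the corresponding entry of $B_i$.

The new matrix is $B_i'=e^UB_i=Ve^{\Omega}CV^\top$. By (13) and (14), the diagonal entries of $e^\Omega C$ are increasing. The logarithms of their consecutive ratios are at least $L_iD-4\eta T-o(T)\ge cT$. Therefore
$$B_i'=e^{a-\hat Q_i}\big(p_+p_+^\top+o(1)\big),\qquad (B_i')^{-1}=e^{b-\hat P_i}\big(q_+q_+^\top+o(1)\big).$$

The triangular factorization of a $3\times3$ positive definite matrix with known determinant can be read from its first column and from the last column of its inverse. The first entry of $p_+$ and the last entry of $q_+$ are bounded away from zero. We find that the unit lower triangular factor of $B_i'$ is $\Gamma_\kappa([1,1;s])+o(1)$. Undoing the congruence gives
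$$u_i^{-1}u_i'=\Delta\big(\Gamma_\kappa([1,1;s])+o(1)\big)\Delta^{-1}, \tag{17}$$
where the error is strictly lower triangular, and
$$\begin{aligned}P_i'&=a-Q_i+2D_i+2\log\Big|\frac{2\kappa(s-\kappa)}{s^2-1}\Big|+o(1),\\ Q_i'&=b-P_i+2D_i+2\log\Big|\frac{2\kappa(s+\kappa)}{s^2-1}\Big|+o(1).\end{aligned} \tag{18}$$

*The new coordinates.* Equation (17) implies $u_i'=u_i+O(\varepsilon)$. The matrices $\Delta$ for $i$ and for $i^*$ differ only by the sign of the middle entry. Thus, with $g=[1,1;s_i]$,
$$\Delta^{-1}(u_i')^{-1}u_{i^*}'\,\Delta=\Gamma_{\kappa_i}(g)^{-1}\,g\,\Gamma_{\kappa_{i^*}}(g^{-1})+o(1).$$
Lemma 3 now gives (10). In particular, $D_i'=D_i+O(1)$.

Subtracting the equations in (18), we get
$$N_i'=N_i+\frac{a_i-b_i}2+\log\Big|\frac{s_i-\kappa_i}{s_i+\kappa_i}\Big|+o(1).$$
Since $\sum_iw_i(a_i-b_i)=0$, this proves (11). Adding the equations in (18), we get $\ell_i'=(a_i+b_i)/2-\ell_i+O(1)$. By (12), these two relations yield
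$$\ell'-D'L=M(\ell-DL)+O(1),\qquad N'-\bar N'\mathbf 1=(1-\tau)(N-\bar N\mathbf 1)+O(1).$$
Let $C_0$ bound the norms of the two remainders. It does not depend on $K$. The choice $K=C_0/\min\{1-\mu,\tau\}$ preserves (A3). $\square$

### 3.3. A divergent orbit

The cycle $\sigma_i\mapsto-\sigma_i\mapsto\sigma_i$ of $f_i$ need not be attracting. We find a true orbit which stays near it by a covering argument, a standard tool in dynamical systems [13].

Fix $\eta$ and $K$ as in Lemma 4. Suppose that $s_i=(-1)^\nu\sigma_i$ for $i=1,3$. By (10) and (11), up to $o(1)$, the increment of $D_i$ is $\gamma_i$. The increments of $\log|x_i/y_i|$ and of $\bar N$ are $(-1)^\nu$ times constants, again up to $o(1)$, because their main terms are odd functions of $(s_1,s_3)$.

Choose $0<\rho\le\eta$ so small that the main terms of all these increments change by at most $\eta/2$ when $s_1$ and $s_3$ change by at most $\rho$. By Lemma 3, we may also require
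$$f_i(\sigma_i-\rho)+\sigma_i-\rho>0>f_i(\sigma_i+\rho)+\sigma_i+\rho,\qquad i=1,3. \tag{19}$$

Let $\mathcal S$ be the set of sequences $t=(t_{i,\nu})$, $i\in\{1,3\}$, $\nu\ge0$, with $|t_{i,\nu}-\sigma_i|\le\rho$. It is compact in the product topology. For a large number $T_0$ and $t\in\mathcal S$, we define quadruples $\mathcal A_\nu(t)$ as follows.

The quadruple $\mathcal A_0(t)$ has the coordinates
$$u_1=I,\qquad u_3=[1,1;0],\qquad \ell=DL,\qquad N=0,$$
$$x_i=y_i=e^{-\gamma_iT_0/2},\qquad s_i=t_{i,0}\qquad(i=1,3).$$
To obtain $\mathcal A_{\nu+1}(t)$, apply (7) to $\mathcal A_\nu(t)$, and then replace $s_i'$ by $(-1)^{\nu+1}t_{i,\nu+1}$ for $i=1,3$. All the other coordinates are kept.

We claim that, if $T_0$ is large enough, $\mathcal A_\nu(t)$ is well defined and $(T_0+\nu)$-admissible for all $\nu$ and $t$. This is clear for $\nu=0$. If it holds at all the steps before $\nu$, then Lemma 4 and the choice of $\rho$ give the following facts.

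* Each increment of $D_i$ is within $\eta$ of $\gamma_i$. Hence $|D_i-\gamma_i(T_0+\nu)|\le\eta\nu$.
* The increments of $\log|x_i/y_i|$ and of $\bar N$ are within $\eta$ of constants with alternating sign. These quantities are therefore bounded in modulus by $O(1)+\eta\nu\le\eta(T_0+\nu)$.
* The total change of $u_1$ and $u_3$ is $O\big(\sum_{m\ge0}e^{-c(T_0+m)}\big)$, which is at most $\eta$.
* Condition (A3) is preserved.

The condition on $s_i$ holds by construction, so the claim follows by induction.

Let $s_i'$ be the coordinate obtained from $\mathcal A_\nu(t)$ before the replacement, and define
$$F_{i,\nu}(t)=(-1)^\nu s_i'+t_{i,\nu+1}.$$
This is a continuous function of finitely many entries of $t$. It vanishes exactly when the replacement leaves $s_i'$ unchanged. Since $f_i$ is odd,
$$F_{i,\nu}(t)=f_i(t_{i,\nu})+t_{i,\nu+1}+o(1)$$
as $T_0\to\infty$, uniformly in $\nu$ and $t$. By (19), we can fix $T_0$ so that every $F_{i,\nu}$ is positive when $t_{i,\nu}=\sigma_i-\rho$ and negative when $t_{i,\nu}=\sigma_i+\rho$.

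Given $m$, set $t_{i,\nu}=\sigma_i$ for $\nu>m$. The Poincaré–Miranda theorem provides a common zero of the functions $F_{i,\nu}$ with $\nu\le m$. By the compactness of $\mathcal S$, there is a common zero $t$ of all the $F_{i,\nu}$. For this $t$, the sequence $\mathcal A_\nu(t)$ is an orbit of (7).

Along this orbit, the largest eigenvalue of $A_jA_i^{-1}$, $j\ne i$, has logarithm $d_{ij}+O(\varepsilon)$. By (13) and (A1), $\delta(A_i,A_j)\ge c(T_0+\nu)$. Finally,
$$\operatorname{cond}(A_i)\ge(A_i)_{11}(A_i^{-1})_{33}=e^{2(\ell_i+D_i)}\ge e^{c(T_0+\nu)} .$$
Theorem 1 is proved. $\square$

## 4. Implementation issues

The step-length (3) is almost free. As in [4], one can use the Cholesky factorizations $A_i^{(\nu)}=R_i^\top R_i$ and compute
$$A_i^{(\nu+1)}=R_i^\top\exp\Big(\vartheta_\nu\sum_{j\ne i}\log\big(R_i^{-\top}A_j^{(\nu)}R_i^{-1}\big)\Big)R_i .$$
If the logarithms are evaluated by diagonalization, the numbers $c_{ij}$ are ratios of eigenvalues which are already available. The same eigenvalues give $E_\nu$, which provides a stopping criterion. One step still costs $O(k^2n^3)$ operations. The limit should not be expected to coincide with the Cheap mean when both exist.

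The data in Theorem 1 are selected by tuning two parameters, and the proof gives no numerical bound on their condition numbers. There is thus no conflict with the experiments in [3, 4]. The next example shows that the original iteration already fails with condition numbers below $3\cdot10^{10}$. It is independent of Section 3.

### 4.1. A periodic example

Consider the matrices
$$A(R,\varphi)=\cosh R\begin{bmatrix}1&0\\0&1\end{bmatrix}+\sinh R\begin{bmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{bmatrix},$$
which have determinant $1$ and condition number $e^{2R}$. With the distance $\delta/\sqrt2$ they form a totally geodesic hyperbolic plane of curvature $-1$. The parameters $(R,\varphi)$ are polar coordinates centered at $I$.

**Proposition 5.** *There exist $R\in[10,12]$ and $\varphi\in[0.005,0.02]$ such that iteration (1), with $k=20$ and $\vartheta=1/20$, permutes the matrices $A(R,\pm\varphi+\pi j/5)$, $j=0,\dots,9$. Each of the twenty sequences has period $10$.*

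*Proof.* By symmetry, it suffices to arrange that one step maps $A(R,-\varphi)$ to $A(R,-\varphi+\pi/5)$.

Let $d$ be the length of the segment from $A(R,-\varphi)$ to $A(R,-\varphi+2s)$, where $0<s<\pi$. Let $\beta$ be its signed angle with the inward radius. Hyperbolic trigonometry gives
$$\sinh(d/2)=\sinh R\,\sin s,\qquad \tan\beta=\cot s/\cosh R .$$
The initial tangent vector of length $d$ has radial component $a(s)=d\cos\beta\in(0,24]$ and transversal component $a(s)\cot s/\cosh R$.

The other nineteen matrices correspond to $s=\pi j/10$, $1\le j\le9$, and to $s=\varphi+\pi j/10$, $0\le j\le9$. With sums over these values, we have to solve
$$F_1:=\sum_sa(s)-20\,a(\pi/10)=0,$$
$$F_2:=\sum_sa(s)\cot s-20\,a(\pi/10)\cot(\pi/10)=0 .$$

On the given rectangle, $\xi=\sinh R\sin s$ exceeds $55$. Both $d-2\log(2\xi)$ and $1-\cos\beta$ lie in $[0,1/(2\xi^2)]$. Hence
$$|a(s)-2R-2\log\sin s|<0.005 .$$
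The product of the nineteen sines is $2^{-19}\cdot20\sin(10\varphi)$. Thus $F_1$ is within $0.2$ of
$$-2R+2\log(20\sin10\varphi)-38\log2-40\log\sin(\pi/10).$$
The last two terms have sum $20.634\ldots$, and the second term lies in $[-0.001,2.76]$. Therefore $F_1>0$ for $R=10$ and $F_1<0$ for $R=12$.

In $F_2$, the terms with $s=\pi j/10$ cancel. Among the terms with $s=\varphi+\pi j/10$, $1\le j\le9$, the positive cotangents have sum less than $6$, and so do the moduli of the negative ones. These nine terms contribute less than $144$ in modulus. Moreover,
$$1086<20\,a(\pi/10)\cot(\pi/10)<1334 .$$
The remaining term $a(\varphi)\cot\varphi$ exceeds $1870$ for $\varphi=0.005$ and is less than $810$ for $\varphi=0.02$. Thus $F_2$ is positive on the first of these sides and negative on the second. The Poincaré–Miranda theorem gives a common zero of $F_1$ and $F_2$. $\square$

## 5. Conclusions

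The Cheap mean iteration is not globally convergent. For $k\ge4$ matrices of size $n\ge3$ it has unbounded orbits, and no smaller constant step-length removes them. With the variable step-length (3) it converges for all data and keeps its cost and its cubic order.

For $k=2$ the original iteration ends after one step. Our construction needs two pairs of matrices, and we have not decided the case $k=3$. For $n=2$, Proposition 5 shows failure at $k=20$, but we have not determined the least such $k$. We also do not know whether the data for which the original iteration fails can have positive measure.
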